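# Anytime Guarantees for Reachability in Uncountable Markov Decision Processes without Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what must be known about the value function of an uncountable Markov decision process (MDP) for finitely many observations to certify its reachability probability. Grover, Křetínský, Meggendorfer and Weininger assume a known Lipschitz constant and argue that some form of continuity is unavoidable. We show that it can be avoided, and determine what replaces it.

We first consider assumptions that bound differences of values by a possibly asymmetric, discontinuous distance on states plus one on actions. For absorbing MDP, such an assumption allows anytime guarantees *if and only if*, at every precision, the states contain no uncountable Borel antichain and finitely many actions dominate all others. One algorithm, which samples by random simulation, works in all these cases. For example, monotonicity in one real variable suffices for arbitrary measurable dynamics, whereas monotonicity in two does not. With bounded transition densities and bounded expected absorption time, monotonicity in $d$ variables gives the same optimal convergence rate as a Lipschitz constant.

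We then consider general classes of value functions. Every separable universal Glivenko–Cantelli class allows guarantees, and for convex symmetric classes this condition is also necessary. In particular, the value may jump along hyperplanes whose positions are unknown.

## 1 Introduction

Markov decision processes with uncountable state and action spaces model the control of physical quantities under uncertainty. In verification, one wants an *anytime* algorithm for their reachability probabilities. It maintains an interval that certainly contains the value and shrinks to a point. Since it can inspect only finitely many transitions, it needs prior knowledge about the others.

Grover, Křetínský, Meggendorfer and Weininger [6] gave such an algorithm, with the aim of making that knowledge as weak as possible. Their regularity assumption concerns only the *solution*: the value function is Lipschitz with a known constant, while the dynamics may be discontinuous. They also assume that every strategy is eventually absorbed, and that an oracle supplies samples which are dense in total variation. They regard continuity as indispensable for extrapolating from finitely many points [6, Sec. 3.1.3].

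A Lipschitz constant, however, is hard to obtain, and even a random walk on an interval can have a value function with a dense set of jumps. Other knowledge often comes for free, for instance that a fuller battery is never worse. This raises the following question.

> *Which promises about the value function alone allow anytime guarantees?*

For promises that compare two points at a time, the answer treats choice and chance differently. Actions must be covered by *finitely* many representatives, whereas states only have to avoid *uncountable* antichains. No topology is involved, and the sampling oracle can be replaced by simulation.

**Our Contribution.**

- **Section 3:** An anytime algorithm for asymmetric, discontinuous distances (Theorem 4), and a proof that it succeeds on exactly those distances of sum form on which any algorithm does (Theorem 5).
- **Section 4:** The convergence rate $t^{-1/d}$ for both monotone and Lipschitz values, with a matching lower bound (Theorem 7).
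- **Section 5:** Guarantees for promises that permit no pairwise extrapolation, with an exact characterization for separable convex symmetric classes (Theorem 8).
- **Section 6:** A proof that no deterministic algorithm can replace the random sampling (Proposition 10).

**Related work.** The closest work is [6], which builds on bounded real-time dynamic programming [12, 3]. Our first algorithm is theirs with a different distance and a specific sampler. Their convergence proof uses compactness and uniform convergence, so we need a different argument. They allow discontinuities only along a known finite partition, and give no rate.

Recent completeness results for continuous systems restrict the dynamics. Gracia and Lahijanian [5] treat finite horizons with Lipschitz dynamics and bounded densities. Xue [18] obtains continuous barrier certificates for uniformly absolutely continuous kernels. Faure et al. [4] use well-quasi-orders to approximate coverability probabilities, for systems whose successors can be enumerated.

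Jiang and Powell [9] propagate value estimates along a partial order. They prove convergence in the limit for finite state spaces and horizons, assuming that the Bellman operator preserves monotonicity. We assume monotonicity only of its fixed point. The idea of our second algorithm, optimizing over all functions consistent with the sampled Bellman equations, appears in Wen and Van Roy [17] for deterministic systems and in Tang et al. [15] for discounted policy evaluation.

We take the term *thin* from the theory of Borel orderings [8], and use theorems of Mycielski [13] and van Handel [7]. The lower bound in Section 4 is the classical one for numerical integration [11, 14]. Only the upper bound there is new.

## 2 Preliminaries

All spaces are standard Borel. We write $\mu\langle f\rangle=\int f\,d\mu$ and $c^+=\max(c,0)$.

An MDP has states $S$, actions $Act$, and non-empty sets $Av(s)$ of available actions. The set $X=\{(s,a)\mid a\in Av(s)\}$ is Borel, and $\Delta$ is a Borel kernel from $X$ to $S$. We fix an initial state $s_0$ and disjoint Borel sets $T$ (target) and $R$ (sink). The *value* $V(s)$ is the supremum over strategies of the probability of reaching $T$ from $s$. Throughout, we keep the following assumption of [6].

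- **D: Absorption.** We have $V=0$ on $R$. From every state and under every strategy, the hitting time $\tau$ of $T\cup R$ is almost surely (a.s.) finite.

Let $Q(s,a)$ equal $1$ for $s\in T$, $0$ for $s\in R$, and $\Delta(s,a)\langle V\rangle$ otherwise. Then $V(s)=\sup_a Q(s,a)$ [2, Ch. 9].

A *promise* is a set of Borel functions $X\to[0,1]$. An MDP *keeps* the promise if it satisfies **D** and $Q$ belongs to the set.

An algorithm knows everything except $\Delta$. An *observation* at $x\in X$ reveals the measure $\Delta(x)$. The algorithm may randomize, and may output an interval after finitely many observations. We do not limit its computation, which strengthens the negative results.

**Definition 1.** An algorithm is *sound* for a promise if, on every MDP keeping it and for every random seed, any output contains $V(s_0)$. The promise *admits guarantees* if for every $\varepsilon>0$ some sound algorithm a.s. outputs an interval shorter than $\varepsilon$ on every MDP keeping it.

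Thus, as in [6], only termination depends on chance. If two MDP keep the promise and agree on the pairs observed in a run, the output of that run contains both their values.

Our negative results use very simple systems. For a non-empty space $Z$, let $Z^+=Z\sqcup\{s_0,s_+,s_-\}$, with $T=\{s_+\}$, $R=\{s_-\}$, and all actions available everywhere. The *two-step MDP* $M(\mu,f)$ has the following transitions:

- Every action leads from $s_0$ to the distribution $\mu$ on $Z$.
- The pair $(z,a)$ moves to $s_+$ with probability $f(z,a)$, and otherwise to $s_-$.
- The states $s_\pm$ loop.

Its value is $\mu\langle\sup_a f(\cdot,a)\rangle$.

## 3 Converging Bounds without Continuity

We first state the assumptions, then present the algorithm, and finally show that the assumptions are necessary.

### 3.1 Assumptions

#### 3.1.1 C: Extrapolation (Asm. C1–C3)

A *hemimetric* is a Borel map $r\colon X\times X\to[0,\infty)$ with $r(x,x)=0$ and $r(x,z)\le r(x,y)+r(y,z)$. It need not be symmetric. It defines the promise
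$$F_r=\{f\colon X\to[0,1]\text{ Borel}\mid f(x)-f(y)\le r(x,y)\text{ for all }x,y\}.$$
A multiple of a metric expresses Lipschitz continuity. Monotonicity for a preorder $\preceq$ is expressed by $r(x,y)=0$ if $x\preceq y$ and $r(x,y)=1$ otherwise.

**Definition 2.** An *$\varepsilon$-antichain* is a set in which $r(x,y)\ge\varepsilon$ for all distinct $x,y$. We call $r$ *thin* if it has no uncountable Borel $\varepsilon$-antichain for any $\varepsilon>0$. For a probability measure $\nu$, we call $r$ *$\nu$-thin* if
$$(\nu\otimes\nu)\{(x,y)\in A^2\mid r(x,y)<\varepsilon\}>0$$
for every $\varepsilon>0$ and every Borel set $A$ with $\nu(A)>0$.

Lemma 11 shows that $r$ is thin if and only if it is $\nu$-thin for every $\nu$. We replace Lipschitz continuity by three assumptions.

- **C1: Extrapolation.** $Q\in F_r$ for a known hemimetric $r$.
- **C2: Thinness.** $r$ is thin.
- **C3: Action Covering.** We know Borel maps $a_1,a_2,\dots$ with $a_j(s)\in Av(s)$, and numbers $e_m\to0$, such that $\min_{j\le m}r\big((s,a),(s,a_j(s))\big)\le e_m$ for all $(s,a)\in X$.

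Lipschitz values on compact metric spaces are a special case. There, antichains are finite, and $a_j(s)$ can be an available action nearest to the $j$-th point of a dense sequence. With finitely many actions, further cases are:

- monotonicity for any Borel linear order;
- monotonicity in one coordinate together with Lipschitz continuity in the others;
- Lipschitz continuity on a separable, non-compact space.

**Example 3.** The level $s\in(0,1)$ of a reservoir rises by $1/2$ or falls by $\beta=\sqrt2/4$, with equal probability. Levels $s\ge1$ are the target and levels $s\le0$ the sink. Two consecutive rises end the run, so **D** holds. Running two levels with the same coin flips shows that $V$ is monotone. Hence **C1**–**C3** hold.

Suppose that some sequence of $n$ steps leads from $s$ through $(0,1)$ exactly to $1$. From a slightly smaller level, the same steps followed by three falls lead to the sink. So $V$ jumps at $s$ by at least $2^{-n-3}$. This applies to the whole orbit of $1/2$ under the map sending $y$ to $y-1/2$ if $y>1/2$ and to $y+\beta$ otherwise. That map is an irrational rotation of $(0,1/2+\beta]$, so the jumps are dense in this interval.

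A change of metric does not reduce monotonicity to Lipschitz continuity. If all monotone functions into $[0,1]$ are $1$-Lipschitz for a metric, then distinct points have distance at least $1$, and the metric is not thin.

For Borel $f\colon X\to[0,1]$, define
$$f^*(s)=\sup_j f(s,a_j(s)),\qquad Bf(s,a)=\begin{cases}1&s\in T,\\0&s\in R,\\ \Delta(s,a)\langle f^*\rangle&\text{otherwise.}\end{cases}$$
By **C3**, every $f\in F_r$ satisfies
$$\max_{j\le m}f(s,a_j(s))\le f^*(s)=\sup_{a\in Av(s)}f(s,a)\le\max_{j\le m}f(s,a_j(s))+e_m.\tag{1}$$
In particular, $Q^*=V$ and $BQ=Q$.

#### 3.1.2 A and B: Computability and Sampling

As in [6], an implementation must evaluate $r$, decide $T$ and $R$, and approximate successor expectations of the current bounds from both sides. For monotone values on $\mathbb R^d$ and finitely many actions, the last task amounts to approximating the probabilities of boxes.

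In place of a sampling oracle, we only need to simulate the system. The procedure GetPair draws a length $n\ge0$ with probability $2^{-n-1}$. It simulates $n$ transitions from $s_0$, choosing $a_j(s)$ with probability $2^{-j}$ in every visited state $s$. It returns the last state together with the action chosen there. We call the law $\nu$ of this pair the *path law*. Different calls are independent.

### 3.2 Assumptions Applied: The Anytime Algorithm

Fix precisions $p_t\to0$. The functions below are stored as finite lists of samples.

> **Algorithm 1.** Set $L_0=0$ and $U_0=1$. For $t=0,1,\dots$:
>
> 1. Report $[L_t^*(s_0),U_t^*(s_0)]$, rounded outwards to precision $p_t$.
> 2. Draw $x_t$ with GetPair.
> 3. Compute $l_t\in[BL_t(x_t)-p_t,\,BL_t(x_t)]$ and $u_t\in[BU_t(x_t),\,BU_t(x_t)+p_t]$.
> 4. Set $L_{t+1}(y)=\max\{L_t(y),\,l_t-r(x_t,y)\}$.
> 5. Set $U_{t+1}(y)=\min\{U_t(y),\,u_t+r(y,x_t)\}$.

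The two updates use $r$ in opposite directions. For an order, lower bounds spread upwards and upper bounds spread downwards.

**Theorem 4.** *Under **C1**–**C3** and **D**, every interval reported by Algorithm 1 contains $V(s_0)$, and the lengths converge to $0$ a.s. Instead of **C2**, it suffices that $r$ is $\nu$-thin for the path law $\nu$.*

*Proof sketch.* The average $\nu\langle U_t\rangle$ can decrease by at most $1$ in total, so the expected gain of an update tends to zero. Suppose the limit $U_\infty$ exceeded $BU_\infty$ on a set of positive measure. On some part of that set, an update at one point would then help almost no other point, which contradicts thinness. So $U_\infty\le BU_\infty$ almost everywhere, and likewise $L_\infty\ge BL_\infty$. Absorption then forces the two limits to agree at $s_0$. The full proof is in Appendix A.1. ∎

### 3.3 Necessity of the Assumptions

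Let $\rho$ and $\sigma$ be hemimetrics on $Z$ and $Act$. We assume that both are at most $1$, since truncation does not change the promise. Extend $\rho$ to $Z^+$ by putting each new state at distance $1$ to and from every other state, and set
$$r\big((s,a),(s',a')\big)=\rho(s,s')+\sigma(a,a').\tag{2}$$

**Theorem 5.** *For $r$ as in (2), the following are equivalent.*

1. *The hemimetric $\rho$ is thin, and for every $\varepsilon>0$ there is a finite $E\subseteq Act$ with $\min_{b\in E}\sigma(a,b)\le\varepsilon$ for all actions $a$.*
2. *For some sequence of actions $a_j$, Algorithm 1 is sound and converges a.s. on every MDP keeping $F_r$.*
3. *The promise $F_r$ admits guarantees.*

*If they fail, there are $\delta>0$ and a single two-step MDP keeping $F_r$ on which no sound algorithm ever outputs an interval shorter than $\delta$.*

*Proof sketch.* Sufficiency follows from Theorem 4. Given an uncountable antichain, we start from an atomless distribution on it and assign value $0$ to its points. The difficulty is that a single point outside the antichain may dominate all of it. We use an essential supremum to give the outside points values so large that observing them reveals nothing about almost all of the antichain. See Appendix A.2. ∎

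**Corollary 6.** *Let $Act$ be finite, and promise that each $Q(\cdot,a)$ is coordinatewise monotone on $Z=[0,1]^d$. This admits guarantees if and only if $d=1$. For every $d$, Algorithm 1 converges a.s. if all transition measures have Lebesgue densities on $Z$.*

## 4 Rate of Convergence

One might expect monotonicity to give slower convergence than a Lipschitz constant, since it does not limit how fast values change. We show that the exponent is the same.

### 4.1 Assumptions

Let $Z=[0,1]^d$, and let there be $k$ actions, with $\sigma(a,b)=1$ for $a\ne b$. Let $\rho$ be either the hemimetric of the coordinatewise order or $\min\{1,C\|z-z'\|_\infty\}$ with $C\ge1$. On $Z^+$, put $\lambda=(\mathrm{Leb}+\delta_{s_0}+\delta_{s_+}+\delta_{s_-})/4$.

- **E1: Bounded Densities.** $\Delta(x)\le\kappa\lambda$ for all $x$.
- **E2: Bounded Time.** $\mathbb E[\tau]\le H$ from every state and under every strategy.

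The algorithm need not know $\kappa$ or $H$, and the densities need not be continuous in any argument.

### 4.2 Assumptions Applied: Uniform Sampling

**Theorem 7.** *Run Algorithm 1 with $p_t=0$ and independent samples from $\nu=\lambda\otimes\mathrm{Unif}(Act)$. On every MDP keeping $F_r$ and satisfying **E1** and **E2**, we have for $t\ge1$*
$$\mathbb E\big[U_t^*(s_0)-L_t^*(s_0)\big]\le c\,(\kappa H)^{1+1/d}\,t^{-1/d},$$
*where $c$ depends only on $d$, $k$ and, in the Lipschitz case, $C$. In both cases there is such an MDP, with $\kappa=4$ and $H=2$, on which any interval output by a sound algorithm after $t$ observations has length at least $(2t+2)^{-1/d}/(4d)$.*

*Proof sketch.* In a set of volume $\alpha$, the comparable pairs have measure $\Omega(\alpha^{d+1})$. Hence an average Bellman error $w$ yields an expected gain of $\Omega(w^{d+1})$ per update. The average gap between the bounds is $O(\kappa Hw)$, which gives a recurrence for the gap. See Appendix A.3. ∎

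## 5 Converging Bounds without Pairwise Extrapolation

Some promises say nothing about any two given states. If a terrain has one cliff in an unknown place, any two states may lie on opposite sides of it. Such knowledge can still be sufficient.

### 5.1 Assumptions

Let $Act$ be finite, and let the constant maps $a_j$ enumerate it with repetitions. For a class $G$ of Borel functions $Z\to[0,1]$, the promise $F_G$ on $Z^+\times Act$ states that the restriction of each $Q(\cdot,a)$ to $Z$ lies in $G$.

A *bracket* $[l,u]$ is the set of functions lying everywhere between two Borel functions $l\le u$. Its $\mu$-width is $\mu\langle u-l\rangle$.

- **F: Finite Bracketing.** For every probability measure $\mu$ and every $\eta>0$, finitely many brackets of $\mu$-width at most $\eta$ cover $G$.

We call $G$ *separable* if it has a countable subset that is dense for pointwise convergence, and *symmetric* if $g\in G$ implies $1-g\in G$. It is *universal Glivenko–Cantelli* if, under every probability measure, the strong law of large numbers holds uniformly over $G$.

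Van Handel [7, Thm. 1.3] proved that three properties of a separable $G$ are equivalent: being universal Glivenko–Cantelli, satisfying **F**, and being totally bounded in $L^1(\mu)$ for every probability measure $\mu$.

### 5.2 Assumptions Applied: The Elimination Algorithm

> **Algorithm 2.** Set $F_0=F_G$. For $t=0,1,\dots$:
>
> 1. Report $[\inf_{f\in F_t}f^*(s_0),\ \sup_{f\in F_t}f^*(s_0)]$.
> 2. Draw $x_t$ with GetPair.
> 3. Set $F_{t+1}=\{f\in F_t\mid f(x_t)=Bf(x_t)\}$.

This is an algorithm in the sense of Section 2. We do not claim that its first step is computable for every $G$.

**Theorem 8.** *Under **F**, Algorithm 2 is sound and converges a.s. on every MDP keeping $F_G$. If $|Act|\ge2$ and $G$ is non-empty, separable, convex and symmetric, then $F_G$ admits guarantees if and only if $G$ is universal Glivenko–Cantelli.*

*Proof sketch.* A bracket that conflicts with the Bellman equation on a set of positive measure is eventually eliminated as a whole. Hence limits of surviving functions solve the equation almost everywhere, and Absorption determines their value at $s_0$. Conversely, if $G$ is not totally bounded, we find a function of large norm that vanishes at all observed states. We add it to the value of one action and subtract it from the others. See Appendix A.4. ∎

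**Corollary 9.** *The promise $F_G$ admits guarantees for each of the following classes $G$:*

1. *the functions on $[0,1]$ with total variation at most a known bound;*
2. *the functions on $[0,1]^d$ that are $C$-Lipschitz on each cell of a partition generated by $n$ half-spaces, where $C$ and $n$ are known but the half-spaces are not.*

## 6 Discussion

### 6.1 Relation to Discretization

Increasingly fine grids are one of the samplers suggested in [6]. When only the value function is regular, grids can fail, and so can every adaptive deterministic method.

**Proposition 10.** *Let $Z=[0,1]$, with one action, and let $G$ contain the constants $0$ and $1$. For every deterministic algorithm that is sound for $F_G$, there is an MDP keeping $F_G$, with $\tau\le3$ a.s., on which every output contains $[0,1]$.*

*Proof.* Run the algorithm, answering every observation in $Z\cup\{s_0\}$ with Lebesgue measure on $Z$, and those at $s_\pm$ with loops. Let $N\subseteq Z$ be the countable set of points it ever observes. For $c\in\{0,1\}$, let $M_c$ have these transitions on $N\cup\{s_0,s_+,s_-\}$. Every other state moves to $s_+$ with probability $c$ and otherwise to $s_-$.

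Since $N$ is null, $\tau\le3$ a.s. and the value is $c$ throughout $Z\cup\{s_0\}$. So both MDP keep the promise, and the algorithm has the same run on both. ∎

### 6.2 Scope

Theorem 5 is exact for hemimetrics of the form (2). For other hemimetrics on state-action pairs, we prove only sufficiency. Likewise, the converse in Theorem 8 is limited to separable convex symmetric classes. All our positive results keep Absorption.

## 7 Conclusion

Anytime guarantees for uncountable MDP require neither continuous values nor a sampling oracle. Pairwise knowledge of sum form suffices exactly when states are thin and actions can be finitely covered. In those cases, the updates of [6] together with random simulation converge. For more general knowledge, the corresponding condition is the universal Glivenko–Cantelli property. It remains open how to implement Algorithm 2 efficiently for unknown discontinuities, and what the optimal dependence on $\kappa$ and $H$ in Theorem 7 is.

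## A Technical Proofs

### A.1 Proof of Theorem 4

We use Mycielski's theorem [13]: if $N\subseteq[0,1]^2$ is Lebesgue null, there is a non-empty perfect set $P\subseteq[0,1]$ such that $(x,y)\notin N$ for all distinct $x,y\in P$.

**Lemma 11.** *A hemimetric is thin if and only if it is $\nu$-thin for every probability measure $\nu$.*

*Proof.* An uncountable Borel $\varepsilon$-antichain carries an atomless probability measure $\nu$. The diagonal is $\nu\otimes\nu$-null, so $r$ is not $\nu$-thin.

Conversely, let $\nu(A)>0$ and $r\ge\varepsilon$ almost everywhere on $A^2$. Since $r(x,x)=0$, the set $A$ contains no atom. So $A$ with its normalized measure is Borel isomorphic to $[0,1]$ with Lebesgue measure [10, Thm. 17.41]. Mycielski's theorem, applied to the image of $\{r<\varepsilon\}\cap A^2$, yields an uncountable Borel $\varepsilon$-antichain. ∎

**Lemma 12.** *Assume **D**, and let $\nu$ be the path law. If Borel functions $f,g\colon X\to[0,1]$ satisfy $f\le Bf$ and $g\ge Bg$ $\nu$-almost everywhere, then $f^*(s_0)\le g^*(s_0)$.*

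*Proof.* Fix $\eta>0$. Let $\pi$ be the strategy which, in step $n$ and state $s$, plays $a_j(s)$ for the least $j$ with $f(s,a_j(s))\ge f^*(s)-\eta2^{-n-1}$. This strategy is Borel. Write $s_n$ for the state and $y_n$ for the state-action pair in step $n$.

We first show that the law of $y_n$ is absolutely continuous with respect to $\nu$. Let $\nu(N)=0$. GetPair uses each index sequence $(j_0,\dots,j_n)$ with positive probability. Hence playing any fixed such sequence ends in $N$ with probability $0$. The probability that $y_n\in N$ under $\pi$ is at most the sum of these countably many probabilities, so it is $0$.

Put $D=f^*-g^*$. Almost surely,
$$D(s_n)-\eta2^{-n-1}\le f(y_n)-g(y_n)\le Bf(y_n)-Bg(y_n)=\mathbb 1_{s_n\notin T\cup R}\,\Delta(y_n)\langle D\rangle.$$
Multiplying by $\mathbb 1_{\tau\ge n}$ and taking expectations gives
$$\mathbb E[\mathbb 1_{\tau\ge n}D(s_n)]\le\eta2^{-n-1}+\mathbb E[\mathbb 1_{\tau\ge n+1}D(s_{n+1})].$$
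Thus $D(s_0)\le\eta+\Pr[\tau\ge n]$ for every $n$. By **D**, the last term tends to $0$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 4.* **Correctness.** By the triangle inequality, the functions $y\mapsto r(y,x)$ and $y\mapsto-r(x,y)$ satisfy the inequality defining $F_r$. That inequality is preserved by adding constants and by taking minima, maxima and pointwise limits. Since $l_t\le1$ and $u_t\ge0$, we get $L_t,U_t\in F_r$.

Suppose that $L_t\le Q\le U_t$. Since $B$ is monotone and $BQ=Q$, we have $l_t\le Q(x_t)\le u_t$. By **C1**,
$$l_t-r(x_t,y)\le Q(y)\le u_t+r(y,x_t)\quad\text{for all }y.$$
By induction, $L_t\le Q\le U_t$ holds for all $t$ and every sequence of samples. Hence $L_t^*(s_0)\le V(s_0)\le U_t^*(s_0)$.

**Convergence.** The bounds converge monotonically to functions $L_\infty,U_\infty\in F_r$. By (1), $U_t^*\to U_\infty^*$ pointwise. Dominated convergence then gives $BU_t\to BU_\infty$ pointwise. The same holds for $L_t$.

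Let $\mathcal H_t$ be the history before $x_t$ is drawn. (We take $l_t,u_t$ to be measurable functions of the run.) The update rules give
$$\mathbb E\big[\nu\langle U_t-U_{t+1}\rangle\mid\mathcal H_t\big]\ge I_t:=\iint\big(U_t(y)-BU_t(x)-p_t-r(y,x)\big)^+\,d\nu(x)\,d\nu(y),\tag{3}$$
$$\mathbb E\big[\nu\langle L_{t+1}-L_t\rangle\mid\mathcal H_t\big]\ge J_t:=\iint\big(BL_t(x)-L_t(y)-p_t-r(x,y)\big)^+\,d\nu(x)\,d\nu(y).\tag{4}$$
Summing over $t$ yields $\mathbb E\sum_t(I_t+J_t)\le2$, so $I_t,J_t\to0$ a.s. Fix a run on which this holds. By dominated convergence,
$$U_\infty(y)-BU_\infty(x)\le r(y,x)\quad\text{for $\nu\otimes\nu$-almost all }(x,y).$$

Suppose that $\nu\{U_\infty>BU_\infty\}>0$. Then there are rationals $\alpha<\beta$ such that $A=\{BU_\infty<\alpha\}\cap\{U_\infty>\beta\}$ has positive measure. The last inequality gives $r\ge\beta-\alpha$ almost everywhere on $A^2$. This contradicts $\nu$-thinness, which follows from **C2** by Lemma 11. Hence $U_\infty\le BU_\infty$ almost everywhere.

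The same argument, with $J_t$ and $A=\{L_\infty<\alpha\}\cap\{BL_\infty>\beta\}$, gives $L_\infty\ge BL_\infty$ almost everywhere. Lemma 12 now yields $U_\infty^*(s_0)\le L_\infty^*(s_0)$. ∎

### A.2 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* **From 1 to 2.** List the finite sets $E$ for $\varepsilon=1,1/2,1/3,\dots$ one after another. This gives constant maps $a_j$ satisfying **C3**. The path law $\nu$ is concentrated on these countably many actions. So every set of positive measure has a part of positive measure inside a single slice $Z^+\times\{a_j\}$. On that slice $r$ equals $\rho$, which remains thin when three states are added. By Lemma 11, $r$ is $\nu$-thin, and Theorem 4 applies.

**From 2 to 3.** Each iteration uses finitely many observations. Stop once the reported interval is shorter than $\varepsilon$.

It remains to construct the two-step MDP when statement 1 fails. There are two cases.

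**The actions cannot be covered.** Let $\varepsilon$ be a precision with no suitable finite set. Consider a terminating run on $M(\mu,0)$, for any $\mu$. Let $E$ be a non-empty finite set containing all observed actions, and put $f'(z,a)=\min_{b\in E}\sigma(a,b)$. Then $M(\mu,f')$ keeps the promise and agrees with all observations. Its value exceeds $\varepsilon$, while that of $M(\mu,0)$ is $0$.

**The states are not thin.** Let $K\subseteq Z$ be an uncountable Borel $\varepsilon$-antichain, so that $\varepsilon\le1$. Let $\mu$ be an atomless probability measure on $K$. Define, independently of the action,
$$f(z)=\operatorname*{ess\,sup}_{x\sim\mu}\big(\varepsilon-\rho(x,z)\big)^+.$$
This function has the following properties.

- It is Borel, since $f(z)>c$ holds exactly when $\mu\{x\mid(\varepsilon-\rho(x,z))^+>c\}>0$.
- It satisfies $f(z)-f(z')\le\rho(z,z')$, since $\rho(x,z')\le\rho(x,z)+\rho(z,z')$.
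- It vanishes on $K$, since for $z\in K$ we have $\rho(x,z)\ge\varepsilon$ for $\mu$-almost all $x$.

So $M(\mu,f)$ keeps the promise and has value $0$. Let $z_1,\dots,z_n$ be the states of $Z$ observed in a terminating run, and put
$$f'(x)=\min\Big\{\varepsilon,\ \min_{i\le n}\big(f(z_i)+\rho(x,z_i)\big)\Big\}.$$
Then $M(\mu,f')$ also keeps the promise. We have $f'\ge f$ by the second property and $f\le\varepsilon$. Also $f'(z_i)\le f(z_i)$ by definition, so the two MDP agree on all observations.

Finally, by the definition of $f$, we have $f(z_i)+\rho(x,z_i)\ge\varepsilon$ for $\mu$-almost all $x$. Thus $f'=\varepsilon$ almost everywhere, and $M(\mu,f')$ has value $\varepsilon$.

In both cases the output has length at least $\varepsilon$, so statement 3 fails. ∎

The next lemma uses the standard decomposition of a grid into diagonal chains.

**Lemma 13.** *If a Borel set $A\subseteq[0,1]^d$ has volume $\alpha>0$, then $\{(x,y)\in A^2\mid x\le y\}$ has volume at least $\alpha^{d+1}/(2(3d)^d)$.*

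*Proof.* Let $m=\lceil2d/\alpha\rceil\le3d/\alpha$, and divide the cube into $m^d$ equal cells. Group them into at most $dm^{d-1}$ chains in direction $(1,\dots,1)$. Within a chain, every point of an earlier cell lies below every point of a later cell.

Let $q_i\le m^{-d}$ be the volume of $A$ in cell $i$, and $P_c$ its volume in chain $c$. By Cauchy–Schwarz, the volume in question is at least
$$\frac12\Big(\sum_cP_c^2-\sum_iq_i^2\Big)\ge\frac12\Big(\frac{\alpha^2}{dm^{d-1}}-\frac{\alpha}{m^d}\Big)\ge\frac{\alpha}{2m^d}\ge\frac{\alpha^{d+1}}{2(3d)^d}.\qquad∎$$

*Proof of Corollary 6.* Take $\sigma(a,b)=1$ for $a\ne b$. For $d=1$, antichains in $Z$ have at most one point. For $d\ge2$, the points $(z,1-z,0,\dots,0)$ form an uncountable Borel $1$-antichain. Theorem 5 gives the first claim.

Now suppose that transitions have densities on $Z$. Then so does the path law $\nu$ on each slice $Z\times\{a\}$. A set of positive $\nu$-measure therefore contains an atom, or a subset of one slice that has positive volume and on which the density is positive. By Lemma 13, $r$ is $\nu$-thin, and Theorem 4 applies. ∎

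### A.3 Proof of Theorem 7

Correctness and the inequalities (3) and (4) hold for independent samples from any law $\nu$. Here $\nu$ consists of $4k$ components of equal mass, each a cube or a point.

**Gain of one update.** We claim that for some $c_1>0$, depending only on $d$, $k$ and $C$, all $U\in F_r$ and all Borel $b\colon X\to[0,1]$ satisfy
$$\iint\big(U(y)-b(x)-r(y,x)\big)^+\,d\nu(x)\,d\nu(y)\ge c_1\,\nu\langle(U-b)^+\rangle^{d+1}.\tag{5}$$

*Monotone case.* Any Borel set $A$ has relative mass at least $\nu(A)$ in some component. By Lemma 13, or trivially if that component is a point,
$$(\nu\otimes\nu)\{(x,y)\in A^2\mid r(y,x)=0\}\ge c_1\nu(A)^{d+1},\qquad c_1=\frac1{2(4k)^2(3d)^d}.$$
Put $A_\theta=\{b<\theta<U\}$. Then $(U(y)-b(x))^+\ge\int_0^1\mathbb 1_{x,y\in A_\theta}\,d\theta$. So the left side of (5) is at least $c_1\int_0^1\nu(A_\theta)^{d+1}d\theta$. Since $\int_0^1\nu(A_\theta)\,d\theta=\nu\langle(U-b)^+\rangle$, Jensen's inequality gives (5).

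*Lipschitz case.* Fix $x$ and put $w=(U(x)-b(x))^+$. For every $y$ with $r(x,y)\le w/4$, the integrand is at least $w/2$. These $y$ have measure at least $(4k)^{-1}(w/(4C))^d$. Integrating over $x$ and applying Jensen's inequality gives (5) with $c_1=(8k)^{-1}(4C)^{-d}$.

Both arguments remain valid when the two arguments of $r$ are exchanged. Applied to $1-L_t$ and $1-BL_t$, they bound $J_t$ as well. Put
$$w_t=(U_t-BU_t)^++(BL_t-L_t)^+.$$
By convexity of $z\mapsto z^{d+1}$,
$$I_t+J_t\ge c_12^{-d}\,\nu\langle w_t\rangle^{d+1}.\tag{6}$$

**From the Bellman error to the gap.** Fix $t$ and the run so far. Put $D_t=U_t-L_t\ge0$, and let $\pi(s)$ be the first action maximizing $U_t(s,\cdot)$. Then
$$D_t\le w_t+BU_t-BL_t,\qquad U_t^*(s)-L_t^*(s)\le D_t(s,\pi(s)).$$
Start the MDP in a pair $y_0=x$, follow $\pi$ afterwards, and let $y_n$ be the pair in step $n$. Iterating the two inequalities gives
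$$D_t(x)\le w_t(x)+\sum_{n\ge1}\mathbb E^\pi\big[\mathbb 1_{\tau\ge n}\,w_t(y_n)\big],$$
because the remainder after $n$ steps is at most $\Pr[\tau\ge n]\to0$.

The event $\{\tau\ge n\}$ is determined by $y_0,\dots,y_{n-1}$. Given these pairs, **E1** bounds the expectation of $w_t(y_n)$ by $\kappa k\,\nu\langle w_t\rangle$. Using **E2** and integrating over $x$, we obtain
$$\nu\langle D_t\rangle\le K\,\nu\langle w_t\rangle,\qquad K=1+\kappa kH\le2\kappa kH.\tag{7}$$

**The recurrence.** Let $\varphi_t=\mathbb E\,\nu\langle D_t\rangle$ and $\gamma=c_12^{-d}K^{-d-1}$. By (3), (4), (6), (7) and Jensen's inequality,
$$\varphi_{t+1}\le\varphi_t-\gamma\varphi_t^{d+1}.$$
As long as $\varphi_{t+1}>0$, this implies $\varphi_{t+1}^{-d}\ge\varphi_t^{-d}+d\gamma$. Hence $\varphi_t\le(d\gamma t)^{-1/d}$. Each pair $(s_0,a)$ has mass $1/(4k)$, so $U_t^*(s_0)-L_t^*(s_0)\le4k\,\nu\langle D_t\rangle$. This proves the upper bound.

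**Lower bound.** We use $M(\mathrm{Leb},f)$ with $f$ independent of the action. It satisfies **E1** and **E2** with $\kappa=4$ and $H=2$. Let the $z_i$ be the at most $t$ observed states of $Z$, together with $(1,\dots,1)$. Put $h=(2t+2)^{-1/d}/(2d)$.

- In the monotone case, let $f$ be the mean of the coordinates and $f'(y)=\min\{f(z_i)\mid z_i\ge y\}$.
- In the Lipschitz case, let $f=0$ and $f'(y)=\min_i\rho(y,z_i)$.

In both cases $M(\mathrm{Leb},f')$ keeps the promise and agrees with the observations, and $f'\ge f$. Moreover, $f'(y)-f(y)<h$ implies $\|y-z_i\|_\infty<dh$ for some $i$. Such points $y$ have volume at most $(t+1)(2dh)^d=1/2$. So the two values differ by at least $h/2$. ∎

### A.4 Proofs of Theorem 8 and Corollary 9

*Proof of Theorem 8.* **Correctness.** Since $Q=BQ$, we have $Q\in F_t$ for all $t$.

**Convergence.** Let $\nu$ be the path law, $\nu_S$ its marginal on states, and $\nu'=\int\Delta(x)\,d\nu(x)$. Put $\mu=(\nu_S+\nu')/2$ and fix $\eta>0$. By **F**, applied to each action, finitely many brackets $[l,u]$ of functions $X\to[0,1]$ cover $F_G$ and satisfy
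$$\sum_a\mu\langle u(\cdot,a)-l(\cdot,a)\rangle\le\eta.$$
(At the three added states, use a finite grid of values.) Each such bracket has $\nu\langle u-l\rangle\le2\eta$ and $\nu\langle Bu-Bl\rangle\le\nu'\langle u^*-l^*\rangle\le2\eta$.

Call a bracket *good* if $l\le Bu$ and $Bl\le u$ hold $\nu$-almost everywhere. If a bracket is not good, then a.s. some sample violates one of these inequalities. By monotonicity of $B$, that sample eliminates every function in the bracket. If $f$ lies in a good bracket, then almost everywhere
$$|f-Bf|\le\max\{u-Bl,\ Bu-l\}\le(u-l)+(Bu-Bl),$$
so $\nu\langle|f-Bf|\rangle\le4\eta$. Taking $\eta=1,1/2,1/3,\dots$, we find that on an event of probability one,
$$\sup_{f\in F_t}\nu\langle|f-Bf|\rangle\to0.\tag{8}$$

Suppose that the intervals do not shrink to $V(s_0)$ on some run satisfying (8). The sets $F_t$ are nested, so there are $\varepsilon>0$ and $f_t\in F_t$ with $|f_t^*(s_0)-V(s_0)|\ge\varepsilon$ for all $t$. Finite bracketing implies total boundedness in $L^1(\mu)$. Hence, along a subsequence, $f_t(\cdot,a)\to f(\cdot,a)$ $\mu$-almost everywhere for every $a$, with $f\colon X\to[0,1]$ Borel.

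Along this subsequence, $f_t\to f$ and $Bf_t\to Bf$ in $L^1(\nu)$. By (8), $f=Bf$ almost everywhere. Lemma 12, applied to $(f,Q)$ and to $(Q,f)$, gives $f^*(s_0)=V(s_0)$. But $s_0$ is an atom of $\mu$, so $f_t^*(s_0)\to f^*(s_0)$, a contradiction.

**The characterization.** If $G$ is separable and universal Glivenko–Cantelli, it satisfies **F** by van Handel's theorem, and $F_G$ admits guarantees.

Otherwise, the same theorem shows that $G$ is not totally bounded in some $L^1(\mu)$. Put $G_0=G-\frac12$. This set is convex, satisfies $G_0=-G_0$, and consists of functions bounded by $\frac12$ in absolute value. It contains a sequence $g_i$ with $\|g_i-g_j\|_{L^1(\mu)}\ge\delta$ for all $i\ne j$, where $0<\delta\le1$.

Since $0\in G_0$, the MDP $M(\mu,\frac12)$ keeps the promise. Let $z_1,\dots,z_n$ be the states of $Z$ observed in a terminating run, and put $\Phi(g)=(g(z_1),\dots,g(z_n))$. The set $\Phi(G_0)$ is convex and symmetric about $0$. So, within its linear span, it contains a closed ball of some radius $\theta>0$ around $0$.

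Put $\eta=\delta/4$. The sequence $\Phi(g_i)$ is bounded, so there are $i\ne j$ such that $h=(g_i-g_j)/2\in G_0$ satisfies $|\Phi(h)|\le\eta\theta$. Choose $h'\in G_0$ with $\Phi(h')=\Phi(h)/\eta$, and set
$$g=\frac{h-\eta h'}{1+\eta}\in G_0.$$
Then $\Phi(g)=0$ and
$$\|g\|_{L^1(\mu)}\ge\frac{\delta/2-\delta/8}{5/4}\ge\frac\delta4.$$

Let $f'$ equal $\frac12+g$ for one action and $\frac12-g$ for all others. The MDP $M(\mu,f')$ keeps the promise and agrees with all observations. Its value is $\frac12+\|g\|_{L^1(\mu)}$. So every sound output on $M(\mu,\frac12)$ has length at least $\delta/4$. ∎

*Proof of Corollary 9.* Finite bracketing passes to subclasses, and to finite sums, differences and products of uniformly bounded classes.

A function with values in $[0,1]$ and a given bound on its variation is a difference of two uniformly bounded monotone functions. These have finite bracketing under every probability measure [16, Thm. 2.7.5]. This proves the first claim.

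For the second, indicators of half-spaces form a separable class, since on any finite set a half-space agrees with one that has rational coefficients. A separable class of finite Vapnik–Chervonenkis dimension satisfies **F** ([1]; [7, Thm. 1.6]). The $C$-Lipschitz functions from the cube to $[0,1]$ satisfy **F** by the Arzelà–Ascoli theorem.

Now extend the restriction of $g\in G$ to each cell to a $C$-Lipschitz function from the cube to $[0,1]$. This writes $g$ as a sum of at most $2^n$ terms, each a product of $n$ half-space indicators and one such function. Hence $G$ satisfies **F**, and Theorem 8 applies. ∎
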